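# Generalized Lyapunov conditions for $k$-contraction: a short proof without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cecilia, Zoboli, Astolfi, Serres and Andrieu showed that $k$-contraction can be certified by Lyapunov inequalities with constant, possibly indefinite matrices, together with a sign condition on a weighted sum of their rates. Their conditions are necessary and sufficient for linear time-invariant systems, and sufficient for nonlinear systems on compact forward invariant sets. We give a short proof of both results. In each case, sufficiency follows from one dimension count and Hadamard's inequality, with no invariant splitting and no compound dynamics. The argument works on every forward invariant set on which solutions exist for all positive times. This proves their conjecture that compactness is unnecessary.

## I. Introduction

A system is $k$-contractive when its flow shrinks $k$-dimensional volumes at an exponential rate. The case $k=1$ is ordinary contraction, and larger values of $k$ leave room for several equilibria or for oscillations. The classical tests, due to Muldowney [3] and developed by Wu, Kanevskiy and Margaliot [4], involve a compound of the Jacobian of size $\binom nk$. Later work includes compound-free tests based on logarithmic norms [5], and characterizations on compact sets through Lyapunov exponents and Riemannian metrics [6].

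Cecilia et al. [1], building on [2], replaced the compound by a few Lyapunov inequalities of size $n$ whose solutions have prescribed inertia. Their main result has a linear form [1, Theorem 3] and a nonlinear form [1, Theorem 5], with separate proofs. The linear proof combines the spectrum of the additive compound with inertia theorems for Lyapunov inequalities. The nonlinear proof imports from dominance theory a continuous invariant splitting of the tangent spaces [7, Theorem 1]. It then estimates the minors of the transition matrix in a frame adapted to that splitting [1, Lemmas 14–16]. Compactness is needed to obtain and bound this frame. Its removal is conjectured in [1, Section IV-B] and proved there for $n=k=2$.

This note shows that the splitting can be dispensed with. To bound a volume at time $t$, it suffices to find directions that are short at that particular time, and these solve a system of homogeneous linear equations. We are not aware of an earlier proof of the nonlinear theorem, in general dimension, that avoids the splitting.

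The ingredients are classical. Monotonicity of exponentially weighted indefinite quadratic forms is the basis of the work of R. A. Smith [8] and of [7]. The observation that a perturbation which ends outside a cone must be small is familiar as the squeezing property of dissipative systems [9]. The dimension count is the one behind the Courant–Fischer theorem [10]. Indefinite forms were used to bound sums of Lyapunov exponents by Wojtkowski [11]. Wu and Dimarogonas [12, Lemma 1] bound a volume through its edges in order to pass from horizontal contraction to $k$-contraction.

Section II fixes the definitions. Sections III and IV state the linear and nonlinear results, and Section V gives an example. The proofs are in Sections VI and VII, the nonlinear one first because the linear one uses it.

*Contribution:* Relative to [1], this note provides:

- a single elementary proof of [1, Theorem 5] and of sufficiency in [1, Theorem 3], completed by a short proof of necessity in the latter;
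- the nonlinear theorem without compactness, and with non-strict matrix inequalities;
- a nonlinear test that may use as many inequalities as the linear one, instead of two.

The feedback design results of [1] are not treated here.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $Z^*$ for the conjugate transpose of $Z$. The inertia $\mathrm{In}(P)$ of a symmetric matrix lists its numbers of negative, zero and positive eigenvalues, in this order. The symbols $\prec$ and $\preceq$ denote the definite and semidefinite orders. Eigenvalues are counted with algebraic multiplicity. The integer $k\in\{1,\dots,n\}$ is fixed.

## II. Preliminaries on $k$-contraction

### A. Volumes of parallelotopes

For $V=[v_1\ \cdots\ v_k]\in\mathbb R^{n\times k}$, let $\operatorname{vol}(V):=\sqrt{\det(V^\top V)}$. We have

$$
\operatorname{vol}(VR)=|\det R|\operatorname{vol}(V)\quad\text{for }R\in\mathbb R^{k\times k},
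\qquad
\operatorname{vol}(V)\le |v_1|\cdots|v_k|. \tag{1}
$$

The first relation is multiplicativity of the determinant, and the second is Hadamard's inequality [10].

The Cauchy–Binet formula [10] states that, for $X,Y\in\mathbb C^{n\times k}$, the number $\det(X^\top Y)$ is the sum of the products of corresponding $k\times k$ minors of $X$ and $Y$. In particular, $\operatorname{vol}(V)$ is the Euclidean norm of the vector of $k\times k$ minors of $V$. This is the quantity written $|V^{(k)}|$ in [1].

### B. Definition of $k$-contraction

Let $f:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, with Jacobian $J:=\frac{\partial f}{\partial x}$, and let $\psi^t$ be the flow of

$$
\dot x=f(x). \tag{2}
$$

We call $\mathcal S\subseteq\mathbb R^n$ *forward invariant* if every solution starting in $\mathcal S$ exists and stays in $\mathcal S$ for all $t\ge0$. For $x\in\mathcal S$, the matrix $M_t(x):=\frac{\partial\psi^t}{\partial x}(x)$ solves the variational equation

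$$
\tfrac{\mathrm d}{\mathrm dt}M_t(x)=J(\psi^t(x))\,M_t(x),\qquad M_0(x)=I. \tag{3}
$$

The volume of a $C^1$ map $\Phi:[0,1]^k\to\mathbb R^n$ is

$$
V^k(\Phi):=\int_{[0,1]^k}\operatorname{vol}\Big(\frac{\partial\Phi}{\partial r}(r)\Big)\,\mathrm dr .
$$

The next two definitions are those of [1].

**Definition 1 ($k$-contraction).** System (2) is *$k$-contractive* on a forward invariant set $\mathcal S$ if, for some $a,b>0$,

$$
V^k(\psi^t\circ\Phi)\le b\,e^{-at}\,V^k(\Phi) \tag{4}
$$

holds for all $t\ge0$ and all smooth immersions $\Phi:[0,1]^k\to\mathbb R^n$ with values in $\mathcal S$.

**Definition 2 (Infinitesimal $k$-contraction).** System (2) is *infinitesimally $k$-contractive* on a forward invariant set $\mathcal S$ if, for some $a,b>0$,

$$
\operatorname{vol}(M_t(x)V)\le b\,e^{-at}\operatorname{vol}(V) \tag{5}
$$

holds for all $t\ge0$, $x\in\mathcal S$ and $V\in\mathbb R^{n\times k}$.

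**Remark 1.** In [1], the volume $V^k$ may be computed with $\sqrt{\det(V^\top WV)}$ for a constant weight $W\succ0$. This number lies between $\lambda_{\min}(W)^{k/2}\operatorname{vol}(V)$ and $\lambda_{\max}(W)^{k/2}\operatorname{vol}(V)$. The weight therefore affects only $b$, and taking $W=I$ loses nothing.

## III. $k$-contraction for linear systems

Both theorems involve the following data.

**Definition 3 (Admissible family).** An *admissible family* consists of integers $\ell\ge1$ and

$$
0=d_0<d_1<\dots<d_\ell\le k
$$

and, for each $i\in\{0,\dots,\ell-1\}$, a real number $\mu_i$ and a constant symmetric matrix $P_i\in\mathbb R^{n\times n}$ with $\mathrm{In}(P_i)=(d_i,0,n-d_i)$. We set $h_i:=d_{i+1}-d_i$.

In these terms, [1, Theorem 3] reads as follows.

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$. The system $\dot x=Ax$ is $k$-contractive on $\mathbb R^n$ if and only if some admissible family satisfies*

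$$
A^\top P_i+P_iA\prec2\mu_iP_i,\qquad i=0,\dots,\ell-1, \tag{6a}
$$

$$
\sum_{i=0}^{\ell-1}h_i\mu_i\le0. \tag{6b}
$$

We prove it in Section VII.

## IV. $k$-contraction for nonlinear systems

### A. Sufficient conditions

**Theorem 2.** *Let $\mathcal S\subseteq\mathbb R^n$ be forward invariant for (2), not necessarily compact. Assume that an admissible family satisfies*

$$
J(x)^\top P_i+P_iJ(x)\preceq2\mu_iP_i,\qquad x\in\mathcal S,\quad i=0,\dots,\ell-1, \tag{7a}
$$

$$
\sum_{i=0}^{\ell-1}h_i\mu_i<0. \tag{7b}
$$

*Then (2) is both infinitesimally $k$-contractive and $k$-contractive on $\mathcal S$, with $a=-\sum_ih_i\mu_i$ and with $b$ depending only on $k$ and the matrices $P_i$.*

The proof is in Section VI. Its idea is that the $i$-th inequality supplies, in every subspace of dimension greater than $d_i$, a direction that has grown by at most a constant times $e^{\mu_it}$ at time $t$. Any $k$-dimensional subspace then has an orthonormal basis of such directions.

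### B. The case of two inequalities

The following special case contains [1, Theorem 5], where $\mathcal S$ is compact and the matrix inequalities are strict. It also settles the conjecture of [1, Section IV-B].

**Corollary 1.** *Let $\mathcal S\subseteq\mathbb R^n$ be forward invariant for (2). Let $P_0,P_1$ be symmetric, with $P_0\succ0$ and $\mathrm{In}(P_1)=(k-1,0,n-k+1)$. Assume that $\mu_0,\mu_1\in\mathbb R$ satisfy $\mu_1+(k-1)\mu_0<0$ and*

$$
J(x)^\top P_i+P_iJ(x)\preceq2\mu_iP_i,\qquad x\in\mathcal S,\quad i=0,1.
$$

*Then (2) is both infinitesimally $k$-contractive and $k$-contractive on $\mathcal S$.*

## V. Illustration

This example has an unbounded set $\mathcal S$ and shows that Theorem 2 is strictly more general than Corollary 1. Take $n=4$, $k=3$ and

$$
\dot x=Dx+g(x),\qquad D=\operatorname{diag}(3,-3,-5,-5),\qquad g(x)=(\sin x_2,\sin x_3,\sin x_4,\sin x_1).
$$

The vector field is globally Lipschitz, so $\mathcal S=\mathbb R^4$ is forward invariant. Choose $\ell=3$, $d_i=i$, $P_i=\operatorname{diag}(-I_i,I_{4-i})$ and $(\mu_0,\mu_1,\mu_2)=(4,-2,-4)$. Then $P_i(D-\mu_iI)\preceq-I$ for each $i$. Since $P_i$ and $\frac{\partial g}{\partial x}$ have spectral norm at most $1$, (7a) holds. Hence the system is $3$-contractive on $\mathbb R^4$ with $a=2$.

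Corollary 1 does not apply on $\mathbb R^4$ for any choice of matrices. Indeed, $J(x)=D$ when all coordinates of $x$ equal $\pi/2$, so its inequalities would also hold for $\dot x=Dx$. The flow $e^{tD}$ stretches the first axis by $e^{3t}$, and $|e^{tD}u|\ge e^{-5t}$ for every unit vector $u$. Lemma 1 below then forces $\mu_0\ge3$ and $\mu_1\ge-5$, whence $\mu_1+2\mu_0\ge1$.

## VI. Proofs of nonlinear results

### A. Preliminary result

For a symmetric matrix $P$ whose smallest and largest *positive* eigenvalues are $\underline p$ and $\overline p$, set $c(P):=\sqrt{\overline p/\underline p}$.

**Lemma 1.** *Let $\mathcal S$ be forward invariant, and let $P$ be symmetric with $\mathrm{In}(P)=(d,0,n-d)$ and $d<n$. Assume that $J^\top P+PJ\preceq2\mu P$ on $\mathcal S$ for some $\mu\in\mathbb R$. Fix $x\in\mathcal S$ and $t\ge0$. Then every subspace $E\subseteq\mathbb R^n$ with $\dim E>d$ contains a unit vector $u$ such that*

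$$
|M_t(x)u|\le c(P)\,e^{\mu t}.
$$

*Proof.* The eigenvectors of $P$ with negative eigenvalues span a space of dimension $d$. Requiring $M_t(x)u$ to be orthogonal to this space imposes $d$ homogeneous linear equations on $u$. As $\dim E>d$, some unit vector $u\in E$ solves them.

Let $v(s):=M_s(x)u$. By (3), with $J$ evaluated at $\psi^s(x)\in\mathcal S$,

$$
\tfrac{\mathrm d}{\mathrm ds}\big(e^{-2\mu s}\,v^\top Pv\big)=e^{-2\mu s}\,v^\top\big(J^\top P+PJ-2\mu P\big)v\le0 .
$$

By the choice of $u$, the vector $v(t)$ lies in the span of the eigenvectors with positive eigenvalues. Therefore

$$
\underline p\,|v(t)|^2\le v(t)^\top Pv(t)\le e^{2\mu t}\,u^\top Pu\le\overline p\,e^{2\mu t}.\qquad\blacksquare
$$

**Remark 2.** The vector $u$ depends on $t$ and $x$, but the constant $c(P)$ does not. No continuity, invariance or limit of these vectors will be needed, which is why compactness plays no role.

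### B. Proof of Theorem 2

To each $j\in\{1,\dots,k\}$ we attach an index $i(j)$. If $d_i<j\le d_{i+1}$, let $i(j)=i$. If $j>d_\ell$, let $i(j)$ be any index with $\mu_{i(j)}<0$, which exists by (7b). Then

$$
d_{i(j)}<j\quad\text{for all }j,\qquad\quad \sum_{j=1}^k\mu_{i(j)}\le\sum_{i=0}^{\ell-1}h_i\mu_i=-a. \tag{8}
$$

Fix $x\in\mathcal S$, $t\ge0$ and $V\in\mathbb R^{n\times k}$. Write $M:=M_t(x)$ and $c:=\max_ic(P_i)$. We may assume that $V$ has rank $k$, since otherwise both sides of (5) vanish.

We choose orthonormal vectors $u_k,u_{k-1},\dots,u_1$ in the range of $V$, in this order. At step $j$, the vectors of that range orthogonal to $u_{j+1},\dots,u_k$ form a subspace of dimension $j>d_{i(j)}$. Lemma 1 gives a unit vector $u_j$ in it with

$$
|Mu_j|\le c\,e^{\mu_{i(j)}t}.
$$

Let $U:=[u_1\ \cdots\ u_k]$. Then $V=UR$ for some $R\in\mathbb R^{k\times k}$, and $|\det R|=\operatorname{vol}(V)$ because $\operatorname{vol}(U)=1$. By (1) and (8),

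$$
\operatorname{vol}(MV)=\operatorname{vol}(MU)\operatorname{vol}(V)\le\Big(\prod_{j=1}^k|Mu_j|\Big)\operatorname{vol}(V)\le c^k\,e^{-at}\operatorname{vol}(V).
$$

This is (5) with $b=c^k$.

Finally, let $\Phi$ be as in Definition 1. By the chain rule, the Jacobian of $\psi^t\circ\Phi$ at $r$ is $M_t(\Phi(r))\frac{\partial\Phi}{\partial r}(r)$. Applying (5) with $x=\Phi(r)$ and $V=\frac{\partial\Phi}{\partial r}(r)$, and integrating over $r$, gives (4). $\blacksquare$

### C. Proof of Corollary 1

If $k\ge2$, apply Theorem 2 with $\ell=2$, $d_1=k-1$ and $d_2=k$. If $k=1$, then $P_1\succ0$ and $\mu_1<0$, so Theorem 2 applies with $\ell=d_1=1$ to the single pair $(P_1,\mu_1)$. $\blacksquare$

## VII. Proof of the linear result

*Sufficiency.* The inequalities (6a) are strict, so they remain true when every $\mu_i$ is replaced by $\mu_i-\varepsilon$ with $\varepsilon>0$ small. The sum in (6b) is then at most $-\varepsilon d_\ell<0$. Theorem 2 with $\mathcal S=\mathbb R^n$ gives $k$-contraction.

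*Necessity.* Number the eigenvalues of $A$ so that $\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_n$. We first show that

$$
\sigma:=\operatorname{Re}(\lambda_1+\dots+\lambda_k)<0. \tag{9}
$$

Apply (4) to $\Phi(r)=Vr$, where $V$ consists of any $k$ distinct columns of the identity. This gives $\operatorname{vol}(e^{tA}V)\le be^{-at}$, so every $k\times k$ minor of $e^{tA}$ tends to $0$ as $t\to\infty$.

By Schur triangularization [10], there is $Z\in\mathbb C^{n\times k}$ with $Z^*Z=I$ and $AZ=ZT$, where $T$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_k$. Hence

$$
e^{t(\lambda_1+\dots+\lambda_k)}=\det e^{tT}=\det\big(Z^*e^{tA}Z\big).
$$

By the Cauchy–Binet formula, applied twice, the right-hand side is a linear combination of the $k\times k$ minors of $e^{tA}$ with constant coefficients. It therefore tends to $0$, which proves (9).

We now place the rates just above the leading real parts, as in [1, Section VI-B]. Let $\alpha_0>\dots>\alpha_{\ell-1}$ be the distinct values among $\operatorname{Re}\lambda_1,\dots,\operatorname{Re}\lambda_k$. For $i<\ell$, let $d_i$ be the number of eigenvalues with real part greater than $\alpha_i$, and let $d_\ell:=k$. Then $0=d_0<\dots<d_\ell$, and $\alpha_i$ occurs $h_i$ times among the first $k$ real parts. Thus $\sum_ih_i\alpha_i=\sigma$.

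Set $\mu_i:=\alpha_i+\varepsilon$, where $0<\varepsilon\le-\sigma/k$ is so small that no eigenvalue has its real part in any of the intervals $(\alpha_i,\mu_i]$. Then $\sum_ih_i\mu_i=\sigma+k\varepsilon\le0$, which is (6b).

The matrices come from the standard block construction. Fix $i$. The matrix $A-\mu_iI$ has $d_i$ eigenvalues with positive real part and $n-d_i$ with negative real part. Its real Jordan form gives a real invertible $L$ with

$$
L(A-\mu_iI)L^{-1}=\operatorname{diag}(B_+,B_-),
$$

where $-B_+$ and $B_-$ are Hurwitz and $B_+$ has size $d_i$ (it is absent if $d_i=0$). For a Hurwitz matrix $B$, the matrix $Q=\int_0^\infty e^{sB^\top}e^{sB}\,\mathrm ds\succ0$ solves $B^\top Q+QB=-I$. Let $Q_+$ and $Q_-$ be these solutions for $-B_+$ and $B_-$, and set

$$
P_i:=L^\top\operatorname{diag}(-Q_+,Q_-)\,L .
$$

Congruence preserves inertia, so $\mathrm{In}(P_i)=(d_i,0,n-d_i)$. Moreover,

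$$
A^\top P_i+P_iA-2\mu_iP_i=-L^\top L\prec0,
$$

which is (6a). $\blacksquare$

## VIII. Conclusions

A generalized Lyapunov inequality whose matrix has $d$ negative eigenvalues controls, at each time, one direction in every subspace of dimension greater than $d$. Together with Hadamard's inequality, this fact yields both the linear and the nonlinear sufficient conditions of [1], on arbitrary forward invariant sets. As in [1], the matrices are constant, and necessity is established only for linear time-invariant systems.
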